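\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Variance of entropy to all orders, with error bounds\\ for every distribution and sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comparing the Shannon entropies of two samples requires the variance of the empirical entropy. For $n$ independent observations, Shternshis and Mazzarisi approximate this variance, and estimate it, up to a term $O(n^{-4})$ whose constant is unspecified and depends on the distribution. We improve their results in three ways. First, we find the complete expansion of the variance. Every coefficient is positive and is given in closed form, and the remainder has an explicit bound for every sample size, every finite distribution and every order. A suitable truncation has an exponentially small error. Second, for each $r$ we give upper and lower approximations whose relative error is $O(n^{-r})$ uniformly over all distributions, including those with arbitrarily rare events or infinite support. Third, we construct an estimator of the variance whose bias is exponentially small for every finite distribution. It does not use the number of events and does not require that all of them appear in the sample.
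\end{abstract}

{\small\textbf{\textit{Keywords}} Empirical entropy, entropy variance, inverse factorial series, uniform error bounds, variance estimation}

\section{Introduction}
The Shannon entropy measures the unpredictability of a signal, the efficiency of a market and the diversity of a population. In practice it is replaced by the entropy $\hat H$ of the frequencies observed in a sample of size $n$. To decide whether two such values differ significantly, one needs $\Var(\hat H)$, often for samples that are not much larger than the number $M$ of possible events.

This paper addresses two problems. The first is \textit{to approximate the variance to any order, with an error that is controlled for finite samples}. The second is \textit{to estimate the variance from the sample with negligible bias}.

G.~P.~Basharin \cite{Basharin} found the leading term of the variance, and B.~Harris \cite{Harris} gave an approximation with error $O(n^{-3})$. The main theorem of A.~Shternshis and P.~Mazzarisi \cite[Theorem 1]{SM} states that, for fixed positive probabilities $p_j$ with entropy $H$,
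\begin{equation}\label{eq:old}
\Var(\hat H)=\frac1n\Big[\sum_jp_j\ln^2p_j-H^2\Big]+\frac{M-1}{2n^2}
+\frac1{6n^3}\Big[(1-H)\sum_j\frac1{p_j}-\sum_j\frac{\ln p_j}{p_j}-1\Big]+O(n^{-4}).
\end{equation}
The same three terms were given by K.~Hutcheson \cite{Hutcheson}; see \cite[Eq.~17]{Chagas}. Further terms can be computed one at a time from multinomial moments, as noted in \cite{SM}. This gives neither the general term nor the size of the error at a given $n$, and it does not apply when some of the expected frequencies $np_j$ are small.

Exact expressions for the variance are known as multiple sums \cite{HS} and as double integrals \cite{MS}. Chagas et al.\ \cite{Chagas} report that the sums are numerically unusable at practical sample sizes. Complete expansions are known for the \emph{mean} of $\hat H$ \cite{Victor} and for expectations of functions of one binomial variable \cite{Flajolet}. They do not cover the covariances between frequencies, which cancel much of the sum of the individual variances. The distribution-free result of Antos and Kontoyiannis \cite{AK} is an upper bound of order $\ln^2 n/n$. For infinite support, Mesner \cite{Mesner} finds the leading term of the variance of a related estimator, built from harmonic numbers, under a tail condition.

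Here, we determine the whole expansion. Its coefficients have a closed form once the powers $n^{s}$ are replaced by the products $(n+1)\cdots(n+s)$. We bound the remainder explicitly, and show that the bound exceeds the first omitted term by at most a factor depending only on the order. We then give a second approximation that needs no condition on the probabilities. Its relative error is at most $1/\binom{n-2}{r}$ for every distribution, and the sign of the error is known. To our knowledge, the general coefficient and both error bounds are new. We claim no novelty for individual coefficients of low order.

For the second problem, Ricci et al.\ \cite{Ricci} study the plug-in version of Basharin's term, whose bias is $O(n^{-2})$. Theorem 2 of \cite{SM} lowers the bias to $O(n^{-4})$, assuming that all events appear. For smooth functionals, any fixed power of $1/n$ can be reached by iterated corrections \cite{WN}. Our estimator has an exponentially small bias. It starts from a representation of $\hat H$ by the numbers of different events in subsamples, in the spirit of the entropy estimators in \cite{Zhang,CWJ}.

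\subsubsection*{Structure of the paper}
Section \ref{sec:method} states the results. The expansion is in Section \ref{sec:exp}, the uniform approximation in Section \ref{sec:unif}, and the estimator in Section \ref{sec:est}. Section \ref{sec:ex} gives examples, and Section \ref{sec:concl} discusses the scope of the results. Appendix \ref{app:prop} collects auxiliary propositions. Appendices \ref{app:1}, \ref{app:2} and \ref{app:3} prove the theorems.

\section{Methodology}\label{sec:method}
\subsection{Shannon entropy}
Let $\xi_1,\dots,\xi_n$, $n\ge2$, be independent observations, each equal to the event $j$ with probability $p_j>0$. Let $f_j$ be the frequency of the event $j$. It has the binomial distribution $B(p_j,n)$.

\begin{definition}
With the convention $0\ln0=0$, the entropy and the empirical entropy are
\[
H=-\sum_jp_j\ln p_j,\qquad \hat H=-\sum_j\frac{f_j}n\ln\frac{f_j}n .
\]
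\end{definition}
When the number $M$ of events is finite, we write $p_*=\min_jp_j$.

\subsection{Complete expansion of the variance}\label{sec:exp}
Assume that $2\le M<\infty$. The distribution enters the expansion through
\[
\ell_j=-\ln p_j-H,\qquad V=\sum_jp_j\ell_j^2,\qquad P_s=\sum_j\frac1{p_j^{s}},\qquad L_s=\sum_j\frac{\ell_j}{p_j^{s}} .
\]
In particular, $P_{-1}=1$ and $P_0=M$. We also need the rational numbers $w_a$ defined by
\[
w(u)=\frac{u^2}{(1-u)\ln^2(1-u)}=\sum_{a\ge0}w_au^a=1+\frac{u^2}{12}+\frac{u^3}{12}+\frac{19u^4}{240}+\cdots .
\]
For $a\ge1$, $w_a$ is $a-1$ times the absolute value of the $a$-th Gregory coefficient. For $s\ge0$, set
\begin{equation}\label{eq:v}
v_s=2\,s!\,w_{s+1}L_s+\sum_{\substack{0\le a,b\le s\\ a+b\le s+1}}\kappa_s(a,b)\,\big(P_s-P_{a-1}P_{b-1}\big),
\qquad \kappa_s(a,b)=w_aw_b\frac{(s-a)!\,(s-b)!}{(s+2-a-b)!}.
\end{equation}
We write $(n+1)_s=(n+1)(n+2)\cdots(n+s)$, with $(n+1)_0=1$.

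\begin{theorem}[Expansion of variance]\label{th:1}
For every distribution on $2\le M<\infty$ events, every $n\ge2$ and every $r\ge1$,
\begin{equation}\label{eq:main}
\Var(\hat H)=\frac Vn+\frac1{n^2}\sum_{s=0}^{r-1}\frac{v_s}{(n+1)_s}+R_r,
\qquad
|R_r|\le\frac{(r+1)!}{n^2\,(n+1)_r}\sum_j\frac{5+2|\ell_j|}{p_j^{\,r}} .
\end{equation}
\end{theorem}

The first coefficients are
\begin{gather*}
v_0=\frac{M-1}2,\qquad v_1=\frac{L_1+P_1-1}6,\qquad v_2=\frac{2L_2+2P_2-P_1-1}6,\\
v_3=\frac{19}{20}L_3+\frac3{10}(P_3-1)+\frac16(P_3-P_1)+\frac12(P_3-P_2)+\frac1{144}(P_3-P_1^2).
\end{gather*}
Thus the case $r=2$ gives Eq.~\ref{eq:old} with an explicit error. The case $r=3$ shows that the next term of Eq.~\ref{eq:old} is $(v_2-v_1)/n^4$. The following corollary shows that the bound in Eq.~\ref{eq:main} has the correct dependence on $n$, on $M$ and on the probabilities when $np_*$ is large.

\begin{corollary}[Size of the remainder]\label{cor}
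Let $T_s=v_s/(n^2(n+1)_s)$ be the $s$-th term in Eq.~\ref{eq:main}.
\begin{enumerate}
\item[(a)] All $T_s$ are positive, and $T_s\to\infty$ as $s\to\infty$. Hence the infinite series always diverges.
\item[(b)] With $\gamma_r=156(r+1)(1+\ln r)^2$, we have for all $r\ge1$
\[
|R_r|\le\gamma_rT_r,\qquad \Big|\frac{R_r}{T_r}-1\Big|\le\frac{(r+2)\gamma_r}{np_*}.
\]
\item[(c)] If $np_*\ge1$ and $r=\lfloor(n+1)p_*/(1-p_*)\rfloor$, then
\[
|R_r|\le18\,(5-2\ln p_*)\,(1-p_*)^n .
\]
\end{enumerate}
\end{corollary}

The factor $(1-p_*)^n$ is the probability that the rarest event is absent from the sample. Theorem \ref{th:1} and Corollary \ref{cor} are proved in Appendix \ref{app:1}. We split $x\ln x$ into a harmonic part and a bounded part. The contribution of the harmonic part is computed in Proposition \ref{pr:harm}, up to an exponentially small error. What remains are integrals of power series with nonnegative coefficients, which are truncated by Proposition \ref{pr:trunc}.

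\subsection{Approximation for arbitrary distributions}\label{sec:unif}
The terms $T_s$, $s\ge1$, tend to infinity as one probability tends to zero, while the variance stays bounded. So a different approximation is needed for rare events. We now allow $M\le\infty$ and impose no condition on the $p_j$, not even $H<\infty$.

Let $\varphi(x)=x\ln x$, and let $\Delta g(x)=g(x+1)-g(x)$. For $1\le k\le n$, define
\begin{gather*}
d_k(p)=E\big[(\Delta^k\varphi)(Y)\big]\ \text{ with }Y\sim B(p,n-k),\qquad \alpha_k(p)=p^k|d_k(p)|,\\
C_k=\binom nk\Big[\Big(\sum_j\alpha_k(p_j)\Big)^2-\sum_j\alpha_k(p_j)^2\Big],\qquad
A_r=\frac1{n^2}\Big[\sum_j\Var\varphi(f_j)+\sum_{k=1}^{r+1}(-1)^kC_k\Big].
\end{gather*}
Like Eq.~\ref{eq:old}, the approximation $A_r$ is built from single sums over the events. Each summand depends only on $n$ and one probability.

\begin{theorem}[Uniform approximation of variance]\label{th:2}
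For every distribution on finitely or countably many events and all $1\le r\le n-2$,
\begin{equation}\label{eq:unif}
0\le(-1)^r\big(\Var(\hat H)-A_r\big)\le\binom{n-2}{r}^{-1}\min\Big\{\Var(\hat H),\frac1{n^2}\Big\}.
\end{equation}
For fixed $r$, the order in $n$ of this bound is attained by two equiprobable events.
\end{theorem}

The proof is in Appendix \ref{app:2}. In particular, $A_2$ has absolute error $O(n^{-4})$ and $A_4$ has relative error $O(n^{-4})$, both with universal constants.

\subsection{Estimator of the variance}\label{sec:est}
For $S\subseteq\{1,\dots,n\}$, let $K(S)$ be the number of different events among the $\xi_t$, $t\in S$. Its average over all sets of size $m$ is the rarefaction statistic \cite{Hurlbert}
\[
K_m=\sum_j\big(1-z_m(f_j)\big),\qquad z_m(x)=\binom{n-x}{m}\Big/\binom nm .
\]
For $k+m\le n$, let $K_{k,m}$ be the average of $K(S)K(S')$ over all pairs of \emph{disjoint} sets of sizes $k$ and $m$. Define
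\[
\pi_m=\frac1n\binom nm\int_0^1u^{m-2}(1-u)^{n-m}w(u)\,du,\qquad
\hat c_{k,m}=\begin{cases}K_kK_m-K_{k,m},&k+m\le n,\\[2pt] \sum_{j:\,f_j>0}z_k(f_j)z_m(f_j),&k+m>n,\end{cases}
\]
and
\[
\widehat{\Var}=\sum_{k=2}^n\sum_{m=2}^n\pi_k\pi_m\,\hat c_{k,m}.
\]
This statistic depends only on the nonzero frequencies. For $k+m\le n$, $\hat c_{k,m}$ is the classical unbiased estimator of the covariance of two $U$-statistics; see \cite{SG,WL}.

\begin{theorem}[Estimation with exponentially small bias]\label{th:3}
For every distribution on finitely or countably many events and every $n\ge2$,
\begin{equation}\label{eq:bias}
\big|E(\widehat{\Var})-\Var(\hat H)\big|\le\frac{3(1+\ln n)}n\sum_jp_j(1-p_j)^{n-1}.
\end{equation}
For a fixed distribution with $M<\infty$, the bias is therefore $o\big((1-p_*)^n\big)$, and moreover $E\big(\widehat{\Var}-\Var(\hat H)\big)^2=O(n^{-3})$.
\end{theorem}

The proof is in Appendix \ref{app:3}.

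\begin{remark}
The sum in Eq.~\ref{eq:bias} is the probability that the last observation is an event not seen before. The bound on the mean squared error shows that the small bias is not paid for by a large variance. For any fixed finite distribution that is not uniform, $V>0$, and so $\widehat{\Var}/\Var(\hat H)=1+O_P(n^{-1/2})$.
\end{remark}

\section{Examples}\label{sec:ex}
\subsection{Two equiprobable events}
Here $V=L_s=0$ and $P_s=2^{s+1}$. Eq.~\ref{eq:v} gives $(v_0,\dots,v_4)=(\frac12,\frac12,\frac{11}6,\frac{21}2,\frac{3634}{45})$, so that
\[
\Var(\hat H)=\frac1{2n^2}+\frac1{2n^3}+\frac4{3n^4}+\frac{11}{2n^5}+\frac{1354}{45n^6}+O(n^{-7}).
\]
This can be checked independently. We have $\ln2-\hat H=\sum_{k\ge1}Y^{2k}/(2k(2k-1))$, where $Y$ is the mean of $n$ independent random signs. The moments of $Y$ give the same five terms.

\subsection{Large alphabets}
The simulations in \cite{SM} use $M=256$, with $n=10^4$ or $n=2000$. For $10^4$ independent draws from $256$ equiprobable events, Theorem \ref{th:1} gives $n^2|R_8|<10^{-4}$. Since $v_0=127.5$, the relative error is below $10^{-6}$. For $n=2000$, Theorem \ref{th:2} shows that $A_2$ has relative error below $10^{-6}$ for every distribution.

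\section{Conclusions and discussion}\label{sec:concl}
We have replaced the three-term formula for the variance of the empirical entropy by a closed-form expansion of any order, with an explicit remainder. When $np_*$ is large, the remainder is asymptotic to the first omitted term, whatever the number of events. When $np_*$ is small or the support is infinite, Theorem \ref{th:2} still gives any prescribed order of relative accuracy. For finite distributions, the bias in estimating the variance falls from $O(n^{-4})$ to an exponentially small quantity.

Like the theorems of \cite{SM}, our results concern multinomial frequencies. They do not cover overlapping blocks of a time series, which are dependent. We do not claim that the bound in Eq.~\ref{eq:bias} is optimal, or that $\widehat{\Var}$ is always nonnegative.

\appendix
\section{List of propositions}\label{app:prop}
Throughout the proofs, $q_j=1-p_j$ and $F=\sum_j\varphi(f_j)$. Then $\hat H=\ln n-F/n$ and $\Var F=n^2\Var(\hat H)$. We put
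\[
\tau_s=\int_0^1n(1-y)^{n-1}y^s\,dy=\frac{s!}{(n+1)_s}=\binom{n+s}s^{-1},
\]
and we use two measures on $(0,1)$,
\[
\mu(du)=\frac{w(u)}{u^2}\,du,\qquad \nu(du)=\frac{w(u)-1}{u^2}\,du .
\]
By Chebyshev's inequality we mean $\sum_jp_jx_jy_j\ge\sum_jp_jx_j\sum_jp_jy_j$ for similarly ordered sequences $(x_j)$ and $(y_j)$.

The first two propositions are classical, and we include their short proofs. Integral representations of the logarithm were applied to $\Var(\hat H)$ in \cite{MS}. The second proposition is the Hoeffding decomposition \cite{Hoeffding} for functions of frequencies.

\begin{proposition}\label{pr:rep}
We have $w_0=1$, $w_1=0$, and $w_a\ge\frac1{12}(1+\ln(a-1))^{-2}$ for $a\ge2$. The measure $\nu$ is positive and has mass $1/2$. For $x\ge0$,
\begin{equation}\label{eq:rep}
\varphi(x)=\int_0^1\big[(1-u)^x-1+xu\big]\,\mu(du).
\end{equation}
\end{proposition}
\begin{proof}
Integrating the binomial series of $(1-u)^t$ over $t\in[0,1]$ gives
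\[
\frac1{\ln(1-u)}+\frac1u=\sum_{a\ge1}g_au^{a-1},\qquad g_a=\frac1a\int_0^1t\prod_{i=1}^{a-1}\Big(1-\frac ti\Big)dt .
\]
The left side has the limits $1/2$ at $u=0$ and $1$ at $u=1$, and its derivative is $(w(u)-1)/u^2$. This gives the mass of $\nu$, as well as $w_0=1$ and $w_a=(a-1)g_a$ for $a\ge1$. For $a\ge2$, let $\omega=\sum_{i=1}^{a-1}1/i\in[1,1+\ln(a-1)]$. Then $w_a\ge\frac12\int_0^{1/\omega}t(1-\omega t)\,dt=1/(12\omega^2)$.

With $1-u=e^{-t}$, the right side of Eq.~\ref{eq:rep} becomes $\int_0^\infty[e^{-tx}-1+x(1-e^{-t})]\,t^{-2}dt$. This function is continuous on $[0,\infty)$, vanishes at $0$ and $1$, and has second derivative $1/x$. So it equals $\varphi$.
\end{proof}

\begin{proposition}\label{pr:cov}
Let $\sigma_{ij}=p_i\delta_{ij}-p_ip_j$. For all $i,j$,
\begin{gather}
E\big[(1-u)^{f_i}(1-v)^{f_j}\big]=(1-p_iu-p_jv+\delta_{ij}p_iuv)^n=\big[(1-p_iu)(1-p_jv)+\sigma_{ij}uv\big]^n,\label{eq:pgf}\\
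\Cov\big(\varphi(f_i),\varphi(f_j)\big)=\sum_{k=1}^n\binom nk\sigma_{ij}^k\,d_k(p_i)\,d_k(p_j).\label{eq:cov}
\end{gather}
\end{proposition}
\begin{proof}
Eq.~\ref{eq:pgf} follows from the independence of the observations. For $g(x)=(1-u)^x$ and $Y\sim B(p,n-k)$, we have $E(\Delta^kg)(Y)=(-u)^k(1-pu)^{n-k}$. Expanding the last power in Eq.~\ref{eq:pgf} therefore proves the analogue of Eq.~\ref{eq:cov} for the pair of functions $(1-u)^x$, $(1-v)^x$. Both sides are bilinear in the pair, and these exponentials span all functions on $\{0,\dots,n\}$.
\end{proof}

\begin{proposition}\label{pr:trunc}
Let $\Phi\ge0$ on $(0,\infty)$ and $\int_0^\infty\Phi\le A$. Suppose that $\Phi(y)=\sum_{s\ge0}c_sy^s$ for $0<y<\theta$, with all $c_s\ge0$. Then, for $n\ge2$ and $r\ge1$,
\[
\Big|\int_0^1n(1-y)^{n-1}\Phi(y)\,dy-\sum_{s<r}c_s\tau_s\Big|\le(r+1)\,\tau_r\,\frac A{\theta^{r+1}} .
\]
\end{proposition}
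\begin{proof}
Let $G(y)=\int_0^y\Phi-\sum_{s<r}c_sy^{s+1}/(s+1)$, and note that $\sum_sc_s\theta^{s+1}/(s+1)\le A$. For $y\le\theta$, the value $G(y)=\sum_{s\ge r}c_sy^{s+1}/(s+1)$ lies in $[0,A(y/\theta)^{r+1}]$. For $y>\theta$, $G(y)$ is a difference of two numbers in that interval. Hence $|G(y)|\le A(y/\theta)^{r+1}$ for all $y$. Integrating by parts, the quantity to be bounded is
\[
\Big|\int_0^1n(n-1)(1-y)^{n-2}G(y)\,dy\Big|\le\frac A{\theta^{r+1}}\int_0^1n(n-1)(1-y)^{n-2}y^{r+1}dy=\frac A{\theta^{r+1}}(r+1)\tau_r.\qedhere
\]
\end{proof}

\begin{proposition}\label{pr:Q}
For $p,p'\in(0,1]$, let
\[
Q_{p,p'}(y)=(\nu\times\nu)\big\{(u,v):\ pu+p'v-pp'uv\le y<pu+p'v\big\}.
\]
Then $\int_0^\infty Q_{p,p'}\le pp'/4$, and for $0<y<\min(p,p')$,
\[
Q_{p,p'}(y)=\sum_{s\ge0}\frac{y^s}{s!}\sum_{\substack{a,b\ge2\\ a+b\le s+1}}\kappa_s(a,b)\,p^{1-a}(p')^{1-b}.
\]
\end{proposition}
\begin{proof}
The integral equals $pp'(\int u\,\nu(du))^2\le pp'/4$. Put $x=pu$ and $z=p'v$. For $y<\min(p,p')$, the set $\{(x,z)\in[0,1]^2:x+z-xz\le y\}$ lies in $[0,y]^2$. On that square, the image of $\nu\times\nu$ has density $\sum_{a,b\ge2}w_aw_b\,p^{1-a}(p')^{1-b}x^{a-2}z^{b-2}$. Expanding $(1-x)^{1-b}$ and using the beta integral, we get
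\[
\iint\limits_{x+z-xz\le y}x^{a-2}z^{b-2}\,dx\,dz=\frac1{b-1}\int_0^yx^{a-2}\Big(\frac{y-x}{1-x}\Big)^{b-1}dx
=\sum_{m\ge0}\frac{(a+m-2)!\,(b+m-2)!}{m!\,(a+b+m-2)!}\,y^{a+b+m-2}.
\]
The term $m=0$ is the integral over the triangle $x+z\le y$, which is excluded from $Q_{p,p'}$. Setting $s=a+b+m-2$ in the other terms gives the result. All terms are nonnegative, so the rearrangements are justified.
\end{proof}

For the last proposition, let $2\le M<\infty$ and define
\[
h(x)=\int_0^1\frac{(1-u)^x-1+xu}{u^2}\,du,\qquad F_0=\sum_jh(f_j),\qquad F_1=\sum_j\int_0^1(1-u)^{f_j}\nu(du).
\]
By Eq.~\ref{eq:rep} and $\sum_jf_j=n$, the difference $F-F_0-F_1$ is not random. Therefore
\begin{equation}\label{eq:split}
n^2\Var(\hat H)=\Var F_0+2\Cov(F_0,F_1)+\Var F_1 .
\end{equation}
At positive integers, $h(x)=x(\frac12+\dots+\frac1x)$. It is known that replacing logarithms by harmonic numbers makes the mean explicit; see \cite{Grassberger,Mesner}. We apply this fact to a tilted distribution in order to obtain covariances.

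\begin{proposition}\label{pr:harm}
Let
\[
\chi_j(v)=\sum_{m\ge2}\frac{1-p_j^{m-1}}{m(m-1)}\,v^m,\qquad
\psi(v)=\frac{2(w(v)-1)}v,\qquad \psi_j(v)=\frac{\chi_j(v)\,(2w(v)-1)}{v^2}.
\]
Then
\[
\Var F_0+2\Cov(F_0,F_1)=nV+\sum_j\int_0^1np_j(1-p_jv)^{n-1}\big[\ell_j\psi(v)+\psi_j(v)\big]dv+\mathcal E,
\]
where $|\mathcal E|\le\sum_jq_j^n\big[\,2|\ell_j|+2+(n+1)p_j\big]$.
\end{proposition}
\begin{proof}
\emph{Step 1: the mean of $F_0$.} For $0<x\le1$, let $\varepsilon(x)=x\int_x^1(1-y)^ny^{-2}dy$. Differentiation and integration by parts give
\[
0\le\varepsilon(x)\le(1-x)^n,\qquad \varepsilon'(x)=-n\int_x^1\frac{(1-y)^{n-1}}y\,dy,\qquad \varepsilon''(x)=\frac{n(1-x)^{n-1}}x .
\]
So $\varepsilon$ is decreasing and convex, and $\varepsilon''$ is decreasing. Put $\eta_j=-\varepsilon'(p_j)$ and $\bar\eta=\sum_jp_j\eta_j$. The bound $1/y\le1/p_j$ and the Cauchy--Schwarz inequality give, respectively,
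\begin{equation}\label{eq:eta}
0\le p_j\eta_j\le q_j^n,\qquad \frac{p_j\eta_j^2}n\le\frac{n\,q_j^{2n-1}}{2n-1}\le q_j^n .
\end{equation}
Substituting $y=p_ju$, we find
\[
Eh(f_j)=p_j\int_0^{p_j}\frac{(1-y)^n-1+ny}{y^2}\,dy=p_jh(n)+q_j+np_j\ln p_j-\varepsilon(p_j).
\]
Hence
\begin{equation}\label{eq:mean}
EF_0=h(n)+M-1-nH-\sum_i\varepsilon(p_i).
\end{equation}

\emph{Step 2: tilting.} Fix $j$ and $v\in(0,1)$. Let $\lambda_j=1-p_jv$, and let $\tilde H$ be the entropy of the distribution $\tilde p_i=p_i(1-v\delta_{ij})/\lambda_j$. Note that
\begin{equation}\label{eq:tilt}
\tilde p_i-p_i=-\frac{\sigma_{ij}v}{\lambda_j},\qquad 1-\tilde p_j=\frac{q_j}{\lambda_j}.
\end{equation}
The expectation $E[F_0(1-v)^{f_j}]$ equals $\lambda_j^n$ times the mean of $F_0$ under $\tilde p$. Since $(1-v)\ln(1-v)=-v+\sum_{m\ge2}v^m/(m(m-1))$, we also have
\[
\lambda_j(H-\tilde H)=p_j\ell_jv+p_j(1-v)\ln(1-v)-\lambda_j\ln\lambda_j=p_j\big[\ell_jv+\chi_j(v)\big].
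\]
Applying Eq.~\ref{eq:mean} to $p$ and to $\tilde p$ gives
\begin{equation}\label{eq:Gamma}
\Gamma_j(v):=\Cov\big(F_0,(1-v)^{f_j}\big)=np_j\lambda_j^{n-1}\big[\ell_jv+\chi_j(v)\big]-\sum_iD_{ij}(v),
\end{equation}
where $D_{ij}(v)=\lambda_j^n[\varepsilon(\tilde p_i)-\varepsilon(p_i)]$. By the definitions of $F_0$ and $F_1$, and because $\sum_jf_j$ is constant,
\[
\Cov(F_0,F_1)=\int_0^1\sum_j\Gamma_j(v)\,\nu(dv),\qquad \Var F_0=\int_0^1\sum_j\Gamma_j(v)\,\frac{dv}{v^2}.
\]

\emph{Step 3: the covariance.} By Eq.~\ref{eq:tilt}, $0\le D_{jj}\le\lambda_j^n(1-\tilde p_j)^n=q_j^n$. For $i\ne j$, convexity and Eq.~\ref{eq:eta} give $0\ge D_{ij}\ge-\lambda_j^{n-1}v\,p_jp_i\eta_i\ge-p_jq_i^n$. Thus $|\sum_{i,j}D_{ij}|\le\sum_jq_j^n$. As $\nu$ has mass $1/2$,
\begin{equation}\label{eq:step3}
\Big|2\Cov(F_0,F_1)-2\sum_j\int_0^1np_j\lambda_j^{n-1}\big[\ell_jv+\chi_j(v)\big]\nu(dv)\Big|\le\sum_jq_j^n .
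\end{equation}

\emph{Step 4: the variance.} Let $D^*_{ij}=\lambda_j^n[\varepsilon(\tilde p_i)-\varepsilon(p_i)-\varepsilon'(p_i)(\tilde p_i-p_i)]\ge0$ and $\zeta_j=n\ell_j-\eta_j+\bar\eta$. By Eq.~\ref{eq:tilt}, $\sum_i\varepsilon'(p_i)(\tilde p_i-p_i)=vp_j(\eta_j-\bar\eta)/\lambda_j$. So Eq.~\ref{eq:Gamma} becomes
\begin{equation}\label{eq:three}
\Gamma_j(v)=p_j\zeta_j\lambda_j^{n-1}v+np_j\lambda_j^{n-1}\chi_j(v)-\sum_iD^*_{ij}(v).
\end{equation}
To integrate the first term, observe that
\[
\int_0^1\frac{1-\lambda_j^{n-1}}v\,dv=\int_0^1\frac{1-(1-y)^{n-1}}y\,dy+\ln p_j+\frac{\eta_j}n=c-\frac{\zeta_j}n,
\]
where $c$ does not depend on $j$. Since $\sum_jp_j\zeta_j=0$,
\begin{equation}\label{eq:first}
\int_0^1\sum_jp_j\zeta_j\lambda_j^{n-1}\frac{dv}v=\frac1n\sum_jp_j\zeta_j^2=nV-2\sum_jp_j\ell_j\eta_j+\frac1n\sum_jp_j(\eta_j-\bar\eta)^2 .
\end{equation}
By Eq.~\ref{eq:eta}, this differs from $nV$ by at most $\sum_jq_j^n(2|\ell_j|+1)$.

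We turn to the last term of Eq.~\ref{eq:three}. For $i\ne j$ we have $\tilde p_i>p_i$, so
\[
D^*_{ij}\le\tfrac12\lambda_j^n\varepsilon''(p_i)(\tilde p_i-p_i)^2=\tfrac n2\,p_iq_i^{n-1}p_j^2\lambda_j^{n-2}v^2 .
\]
Since $\int_0^1p_j\lambda_j^{n-2}dv\le1/(n-1)\le2/n$, we get $\sum_{j\ne i}\int_0^1D^*_{ij}v^{-2}dv\le p_iq_i^n$. For $i=j$, Eq.~\ref{eq:tilt} and $\lambda_j\ge q_j$ give
\[
D^*_{jj}=\lambda_j^n\int_{\tilde p_j}^{p_j}\frac{x-\tilde p_j}x\,n(1-x)^{n-1}dx
\le n\lambda_j^n(1-\tilde p_j)^{n-1}\frac{(p_j-\tilde p_j)^2}{p_j}=\frac{np_jq_j^{n+1}v^2}{\lambda_j}\le np_jq_j^nv^2 .
\]
Together with Eqs.~\ref{eq:three} and \ref{eq:first}, these bounds show that
\[
\Big|\Var F_0-nV-\sum_j\int_0^1np_j\lambda_j^{n-1}\chi_j(v)\frac{dv}{v^2}\Big|\le\sum_jq_j^n\big[\,2|\ell_j|+1+(n+1)p_j\big].
\]
Adding Eq.~\ref{eq:step3} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{th:1} and Corollary \ref{cor}}\label{app:1}
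\begin{proof}[Proof of Theorem \ref{th:1}]
By Eq.~\ref{eq:pgf},
\[
\Var F_1=\sum_{i,j}\iint\big[(1-p_iu-p_jv+\delta_{ij}p_iuv)^n-(1-p_iu-p_jv+p_ip_juv)^n\big]\nu(du)\nu(dv).
\]
We add and subtract $(1-p_iu-p_jv)_+^n$, which equals the first power when $i\ne j$. For $0\le y_1\le y_2$, the difference $(1-y_1)_+^n-(1-y_2)_+^n$ is the integral of $n(1-y)^{n-1}$ over $[y_1,y_2)\cap[0,1]$. Therefore
\[
\Var F_1=\int_0^1n(1-y)^{n-1}\Big[\sum_jQ_{1,1}(y/p_j)-\sum_{i,j}Q_{p_i,p_j}(y)\Big]dy .
\]
Extend $\psi$ and $\psi_j$ by zero to $[1,\infty)$. Eq.~\ref{eq:split} and Proposition \ref{pr:harm} give
\begin{equation}\label{eq:all}
n^2\Var(\hat H)=nV+\mathcal E+\int_0^1n(1-y)^{n-1}\Big[\sum_j\big(\ell_j\psi+\psi_j+Q_{1,1}\big)(y/p_j)-\sum_{i,j}Q_{p_i,p_j}(y)\Big]dy .
\end{equation}

We first identify the Taylor coefficient of $y^s/s!$ in the bracket. The functions $\ell_j\psi(y/p_j)$ contribute $2\,s!\,w_{s+1}L_s$. The functions $\psi_j(y/p_j)$ contribute
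\[
\frac{s!\,(P_s-1)}{(s+2)(s+1)}+2\sum_{b=2}^s\frac{s!\,w_b\,(P_s-P_{b-1})}{(s+2-b)(s+1-b)} .
\]
These are the terms of Eq.~\ref{eq:v} with $a=0$ or $b=0$. By Proposition \ref{pr:Q}, the functions $Q$ contribute the terms with $a,b\ge2$. The terms with $a=1$ or $b=1$ vanish, since $w_1=0$. So the coefficient is $v_s$, and the integral of $v_sy^s/s!$ against $n(1-y)^{n-1}$ is $v_s/(n+1)_s$.

Each of the functions $\psi(y/p_j)$, $\psi_j(y/p_j)$, $Q_{1,1}(y/p_j)$ and $Q_{p_i,p_j}(y)$ is nonnegative and has nonnegative Taylor coefficients. We apply Proposition \ref{pr:trunc} to each of them separately. Since $\chi_j(v)\le v^2$,
\[
\int_0^1\psi=2\int v\,\nu(dv)\le1,\qquad \int_0^1\psi_j\le1+2\int v^2\,\nu(dv)\le2,\qquad \int_0^\infty Q_{1,1}\le\frac14 .
\]
So for the first three functions we may take $\theta=p_j$ and $A=p_j,\ 2p_j,\ p_j/4$. Their total truncation error in Eq.~\ref{eq:all} is at most
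\[
(r+1)\tau_r\sum_jp_j^{-r}\big(|\ell_j|+\tfrac94\big).
\]
For $Q_{p_i,p_j}$ we take $\theta=\min(p_i,p_j)$ and $A=p_ip_j/4$. The total error is at most
\[
(r+1)\tau_r\sum_{i,j}\frac{p_ip_j}4\big(p_i^{-r-1}+p_j^{-r-1}\big)=(r+1)\tau_r\,\frac{P_r}2 .
\]

It remains to bound $\mathcal E$. The number $\binom{n+s}sp_j^sq_j^n$ is a binomial probability, so $q_j^n\le\tau_sp_j^{-s}$ for every $s$. The case $s=r+1$ gives $(n+1)p_jq_j^n\le(r+1)\tau_rp_j^{-r}$. With the case $s=r$ and $r+1\ge2$, we obtain
\[
|\mathcal E|\le(r+1)\tau_r\sum_jp_j^{-r}\big(|\ell_j|+2\big).
\]
The sum of the three bounds is less than $(r+1)\tau_r\sum_jp_j^{-r}(2|\ell_j|+5)$, which proves Eq.~\ref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $W_r=\sum_j(5+2|\ell_j|)p_j^{-r}$, so that $n^2|R_r|\le(r+1)\tau_rW_r$. Chebyshev's inequality gives $L_s\ge0$, and $P_{a-1}P_{b-1}\le P_{a+b-1}\le P_s$ for $a+b\le s+1$. So every term of Eq.~\ref{eq:v} is nonnegative. It also gives $P_r\ge MP_{r-1}$, and hence $P_r\ge M^{r+1}$.

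For $r\ge2$, keep in $v_r$ only the first term and the terms $(a,b)=(0,r),(r,0)$. By Proposition \ref{pr:rep},
\[
v_r\ge r!\,\big[2w_{r+1}L_r+w_r(P_r-P_{r-1})\big]\ge\frac{r!\,(2L_r+P_r/2)}{12(1+\ln r)^2}.
\]
The final lower bound also holds for $v_1$, because $P_1\ge4$. If $\ell_j<0$, then $|\ell_j|p_j^{-r}=e^{rH}|\ell_j|e^{-r|\ell_j|}\le M^r/e$. Hence $\sum_j|\ell_j|p_j^{-r}\le L_r+2P_r/e$, and $W_r\le2L_r+(5+4/e)P_r\le13\,(2L_r+P_r/2)$. We conclude that
\begin{equation}\label{eq:low}
n^2T_r\ge\frac{\tau_rW_r}{156(1+\ln r)^2},\qquad r\ge1 .
\end{equation}

Part (a) follows from $v_0>0$, Eq.~\ref{eq:low}, $\tau_r\ge(n+r)^{-n}$ and $W_r\ge2^r$. The first inequality in (b) is immediate from Eq.~\ref{eq:low}. For the second, we use $R_r-T_r=R_{r+1}$, together with $W_{r+1}\le W_r/p_*$ and $\tau_{r+1}\le(r+1)\tau_r/n$.

In (c), we have $1\le r\le2(n+1)p_*\le n+1$, since $p_*\le1/2$. The choice of $r$ also gives $(n+r+1)p_*-1\le r\le(n+r+1)p_*$. So $r$ is a mode of $B(p_*,n+r)$, and its probability is at least $1/(n+r+1)$. It follows that $\tau_rp_*^{-r}\le2(n+1)(1-p_*)^n$. Finally, $|\ell_j|\le-\ln p_*$, $\,r+1\le4(n+1)p_*$ and $Mp_*\le1$. Therefore
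\[
|R_r|\le\frac{8(n+1)^2}{n^2}\,Mp_*\,(5-2\ln p_*)(1-p_*)^n\le18\,(5-2\ln p_*)(1-p_*)^n.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{th:2}}\label{app:2}
All sums over events below converge absolutely. Indeed, $\varphi(f_j)\ge0$ and $F\le\varphi(n)$, each $d_k$ is bounded, and $\sum_{i,j}|\sigma_{ij}|\le2$.

We have $d_1\ge0$, because $\varphi$ is nondecreasing on the nonnegative integers. For $k\ge2$, Eq.~\ref{eq:rep} shows that $d_k$ has the sign $(-1)^k$ and that
\begin{equation}\label{eq:alpha}
\alpha_k(p)=\int_0^1(pu)^k(1-pu)^{n-k}\mu(du).
\end{equation}
Summing Eq.~\ref{eq:cov} over $i\ne j$ gives $\Var F=\sum_j\Var\varphi(f_j)+\sum_{k=1}^n(-1)^kC_k$. Set $m=r+2$, and let $e_r=(-1)^rn^2(\Var(\hat H)-A_r)$. Then
\[
e_r=(-1)^m\sum_{i\ne j}\iint\sum_{k=m}^n\binom nk(-t)^kb^{n-k}\,\mu(du)\mu(dv),
\]
where $t=p_ip_juv$ and $b=(1-p_iu)(1-p_jv)$. Since $p_i+p_j\le1$, we have $0\le t\le b$. The inner sum is a Taylor remainder of $(b-t)^n$, so it equals $\binom nm(-t)^m(b-t')^{n-m}$ for some $t'\in[0,t]$. Therefore
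\begin{equation}\label{eq:env}
0\le e_r\le C_m .
\end{equation}

Next we bound $\alpha_k$. Let $\beta(p)=p\,[1-(1-p)^{n-1}]/(n-1)$, and split $\mu(du)=u^{-2}du+\nu(du)$ in Eq.~\ref{eq:alpha}. With $Y\sim B(p,n-1)$, the first part is
\begin{equation}\label{eq:beta}
p\int_0^px^{k-2}(1-x)^{n-k}dx=\frac{p\,\Pr(Y\ge k-1)}{(n-1)\binom{n-2}{k-2}}\le\frac{\beta(p)}{\binom{n-2}{k-2}} .
\end{equation}
Equality holds for $k=2$, so $\beta\le\alpha_2$. For the second part, let $x\le p$ and $k\ge2$. Then $\binom{n-1}{k-1}x^{k-1}(1-x)^{n-k}\le1-(1-x)^{n-1}$, and so $x^k(1-x)^{n-k}\le(k-1)\beta(p)/\binom{n-2}{k-2}$. Since $\nu$ has mass $1/2$, we obtain
\[
\alpha_k(p)\le\frac{k+1}2\binom{n-2}{k-2}^{-1}\beta(p).
\]
Now put $C^*=\binom n2\sum_{i\ne j}\beta(p_i)\beta(p_j)$. Using $\binom nm\binom m2=\binom n2\binom{n-2}{m-2}$ and $m\ge3$, we get
\begin{equation}\label{eq:Cm}
C_m\le\frac{(m+1)^2}{2m(m-1)}\binom{n-2}{r}^{-1}C^*\le\frac43\binom{n-2}r^{-1}C^* .
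\end{equation}

We bound $C^*$ in two ways. First, $\beta(p)\le p/(n-1)$ and $n\ge3$ give $C^*\le n/(2(n-1))\le3/4$. Second, $C^*\le C_2$, and we claim that $C_2\le\frac12\Var F$. By Eq.~\ref{eq:cov},
\[
\Var F=\sum_{k=1}^n\Lambda_k,\qquad \Lambda_k=\binom nk\sum_{i,j}\sigma_{ij}^k\,d_k(p_i)d_k(p_j).
\]
The matrix $(\sigma_{ij})$ is a covariance matrix. By the Schur product theorem its entrywise powers are positive semidefinite, so every $\Lambda_k\ge0$. The off-diagonal part of $\Lambda_2$ is $C_2$. It is at most the diagonal part, because
\[
\sum_{i\ne j}p_i^2p_j^2\,d_2(p_i)d_2(p_j)\le\sum_ip_i^2d_2(p_i)^2\sum_{j\ne i}p_j^2\le\sum_ip_i^2q_i^2\,d_2(p_i)^2 .
\]
Thus $2C_2\le\Lambda_2\le\Var F$, as claimed. Hence $\frac43C^*\le\min\{\Var F,1\}$, and Eqs.~\ref{eq:env} and \ref{eq:Cm} give Eq.~\ref{eq:unif}.

Finally, take two equiprobable events, fix $k\ge2$, and let $n\to\infty$. The part of $\alpha_k(1/2)$ in Eq.~\ref{eq:beta} is asymptotic to $\frac12(k-2)!\,n^{1-k}$. The other part is at most $1/\binom nk$. So $C_k$ has exact order $n^{2-k}$. By Eq.~\ref{eq:env}, $e_r=C_{r+2}-e_{r+1}\ge C_{r+2}-C_{r+3}$, so $e_r$ has exact order $n^{-r}$. Since $\Var F\to1/2$ by Theorem \ref{th:1}, the order in Eq.~\ref{eq:unif} is attained. \qed

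\section{Proof of Theorem \ref{th:3}}\label{app:3}
By Eq.~\ref{eq:rep},
\[
n\hat H=\varphi(n)-\sum_j\varphi(f_j)=\int_0^1\Big\{\sum_j\big[1-(1-u)^{f_j}\big]-\big[1-(1-u)^n\big]\Big\}\mu(du).
\]
The integrand is the mean of $(K(S)-1)_+$ when each index is put in $S$ independently with probability $u$. Conditioning on the size of $S$, we obtain
\begin{equation}\label{eq:rare}
\hat H=\sum_{m=2}^n\pi_m(K_m-1),\qquad \Var(\hat H)=\sum_{k,m=2}^n\pi_k\pi_m\Cov(K_k,K_m).
\end{equation}
The weights are positive. The binomial theorem and Eq.~\ref{eq:rep} give
\begin{equation}\label{eq:pi}
\begin{gathered}
\sum_m\pi_m=\frac{(n-1)\varphi(n)-n\varphi(n-1)}n\le1,\qquad \sum_mm\pi_m=\varphi(n)-\varphi(n-1)\le1+\ln n,\\
\sum_mm(m-1)\pi_m=(n-1)\varphi(2)=2(n-1)\ln2 .
\end{gathered}
\end{equation}
Below, $J$ is the size of the intersection of two independent uniformly chosen sets of sizes $k$ and $m$. Its mean is $km/n$.

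\emph{The bias.} If $k+m\le n$, then $EK_{k,m}=EK_k\,EK_m$, so $E\hat c_{k,m}=\Cov(K_k,K_m)$. Now let $k+m>n$. The nonnegative terms $1-z_m(f_j)$ have a bounded sum, so $\Cov(K_k,K_m)=\sum_{i,j}\Cov(z_k(f_i),z_m(f_j))$ with absolute convergence. Since $z_m(0)=1$ and $Ez_m(f_j)=q_j^m$,
\[
\Cov(K_k,K_m)-E\hat c_{k,m}=\sum_j\big(q_j^n-q_j^{k+m}\big)+\sum_{i\ne j}\Cov\big(z_k(f_i),z_m(f_j)\big).
\]
Let $\delta=\sum_jp_jq_j^{n-1}$. The first sum lies between $0$ and $(k+m-n)\delta\le km\delta/n$. For $i\ne j$,
\[
\Cov\big(z_k(f_i),z_m(f_j)\big)=E\Big\{q_i^{k-J}q_j^{m-J}\big[(q_iq_j-p_ip_j)^J-(q_iq_j)^J\big]\Big\}\in\Big[-\frac{km}n\,p_iq_i^{k-1}p_jq_j^{m-1},\ 0\Big].
\]
By Chebyshev's inequality, $\sum_ip_iq_i^{k-1}\sum_jp_jq_j^{m-1}\le\sum_jp_jq_j^{k+m-2}\le\delta$. So the second sum lies between $-km\delta/n$ and $0$, and the bias of $\hat c_{k,m}$ is at most $km\delta/n$ in absolute value. The condition $k+m>n$ implies $(k-1)+(m-1)\ge n-1$. Hence Eqs.~\ref{eq:rare} and \ref{eq:pi} give
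\[
\big|E(\widehat{\Var})-\Var(\hat H)\big|\le\frac\delta n\sum_{k,m}km\,\pi_k\pi_m\frac{(k-1)+(m-1)}{n-1}\le\frac{4\ln2\,(1+\ln n)}n\,\delta .
\]
Since $4\ln2<3$, this proves Eq.~\ref{eq:bias}.

\emph{The mean squared error.} Let $M<\infty$, $q_*=1-p_*$ and $Z(S)=M-K(S)$. Suppose that $k+m\le n$. Replacing $K$ by $Z$ does not change $\hat c_{k,m}$, because $S$ and $S'$ are each uniformly distributed in both averages that define it. Let $U_l$ be the average of $Z(S)Z(S')$ over the pairs of sizes $k,m$ with $|S\cap S'|=l$. Then
\[
\hat c_{k,m}=\sum_{l\ge1}\Pr(J=l)\,(U_l-U_0),\qquad \Pr(J\ge1)\le\frac{km}n .
\]
Each $U_l$ is a $U$-statistic of degree at most $k+m$. Since $Z\le M$ and $EZ(S)\le Mq_*^{|S|}$, the second moment of its symmetrized kernel is at most $M^4q_*^{(k+m)/2}$. By Hoeffding's inequality \cite{Hoeffding}, the variance of a $U$-statistic of degree $d$ in $n$ independent identically distributed observations is at most $d/n$ times the variance of its kernel. Therefore
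\[
\sqrt{\Var\hat c_{k,m}}\le2M^2\,km\sqrt{k+m}\;q_*^{(k+m)/4}\,n^{-3/2}.
\]
The sum of the right side over all $k,m\ge2$ is $O(n^{-3/2})$.

If $k+m>n$, then $0\le\hat c_{k,m}\le M$ and $E\hat c_{k,m}\le Mq_*^{n/2}$, so $\sqrt{\Var\hat c_{k,m}}\le Mq_*^{n/4}$. By the triangle inequality and $\sum_m\pi_m\le1$, the standard deviation of $\widehat{\Var}$ is $O(n^{-3/2})$. Together with Eq.~\ref{eq:bias}, this completes the proof. \qed

\end{document}
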